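# GUARANTEEING COVERAGE OVER ALL MONOTONE MODELS REDUCES $K$ RUNS TO ORDER $\log K$ DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $K$ runs of an expensive model, batching gives a confidence interval with $K-1$ degrees of freedom, but its coverage is only asymptotic. We determine the cost of guaranteeing coverage at every sample size and for every stochastically monotone model, given i.i.d. data from a known bounded interval. We measure local worst-case length at a smooth model with positive continuous sensitivity, letting first the data size and then $K$ grow. Among all adaptive and randomized procedures, the least relative excess over the normal interval is asymptotic to a constant times $1/\log K$. If each tail is guaranteed separately, it is a constant times $1/\sqrt{\log K}$. Both constants are explicit in terms of one universal constant of Brownian motion, and a scheme based on sorted batches attains them without knowing the model. Matching the length of batching with such a guarantee therefore takes exponentially many runs.

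## 1 INTRODUCTION

Batching produces a confidence interval (CI) from a few model runs, each on a portion of the data. He and Lam (2023) ask how well a budget of $K$ runs can be spent in this way. They show that the best equal-size, uneven and overlapping schemes all lead to a $t$ interval with $K-1$ degrees of freedom. Its expected length exceeds that of the normal interval with known variance by a relative amount of order $1/K$.

This leaves little room to improve the length when $K$ is large. There is more room in the coverage statement, which rests on a central limit theorem (CLT) and does not say how much data a given black box needs. We therefore ask: *How short can a CI from $K$ runs be if its coverage must hold at every sample size?*

Some structure is needed, since an unrestricted model can be changed at the true input distribution and nowhere else. We assume that larger inputs give larger outputs, as is true of means, quantiles and waiting times in a single-server queue. We also assume a known bounded range for the data, without which even the mean has no useful guaranteed CI (Bahadur and Savage 1956). The runs themselves are unrestricted. They may use any input distributions, chosen in light of the data and of earlier runs.

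We answer the question for large $K$, measuring large-sample length at smooth models with positive continuous sensitivity. First, we find how closely $K$ fixed functions can bound a Brownian bridge from above. Next, we show that every guaranteed procedure must allow for this gap as if it were a bias of unknown sign. Lastly, we construct a procedure that pays for this bias and asymptotically nothing else. The optimal relative excess length is of order $1/\log K$, and we identify its constant. A guaranteed CI as short as one from $\nu+1$ batches thus needs $\exp(\Theta(\nu))$ runs, or $\exp(\Theta(\nu^2))$ runs if each tail is guaranteed.

We briefly review related work. He and Lam (2024) extend the optimality of batching to resampling schemes, including the cheap bootstrap of Lam (2022). Lam and Liu (2023) bound the coverage error of the cheap bootstrap, and He, Lam, and Yan (2026) reduce its order, both under conditions on the model. Anderson (1969) obtains guaranteed coverage by evaluating the mean at the two edges of a confidence band. This works for any monotone model but loses a constant factor in length. Romano and Wolf (2000) remove that factor when the target is known to be the mean. Our work differs from these in two ways: 1) We require the nominal coverage over a class of black boxes while counting runs. 2) Our lower bound applies to all such procedures, with no unbiasedness, homogeneity or CLT condition on the runs. Brown et al. (2026) prove exponential query bounds for monotone statistics in a different problem, that of private estimation.

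On the technical side, our analysis of the Brownian bridge adapts the method of Dereich and Scheutzow (2006), who quantize Brownian motion in norm by cutting it into blocks and applying Shannon's source coding theorem. The exponent $2/3$ below also arises in the coding of diffusions (Dereich 2008). The critical value for a normal estimator with bounded bias is standard (Armstrong and Kolesár 2018).

Section 2 states the main theorem and compares it with batching. Section 3 solves the covering problem for the Brownian bridge. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes. The appendix collects standard results and some calculations.

## 2 OPTIMALITY AMONG INTERVALS WITH GUARANTEED COVERAGE

Let $\mathcal D$ be the set of distribution functions on $[0,1]$, and let $\|\cdot\|$ be the supremum norm. A model is a Borel map $\psi:\mathcal D\to\mathbb R$. It is *monotone* if $G\le G'$ pointwise implies $\psi(G)\ge\psi(G')$. A monotone model is bounded by its values at the point masses at 0 and 1.

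We observe $X_1,\dots,X_n$ i.i.d. from $F\in\mathcal D$. A *$K$-run procedure* evaluates $\psi$ at $G_1,\dots,G_K\in\mathcal D$ in turn and returns an interval $C_n=[C_n^-,C_n^+]$. Each $G_j$, and then $C_n$, is a measurable function of the data, an independent random seed and the earlier evaluations. Fix $\alpha\in(0,1)$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha/2)$.

**Definition 1** A procedure is *guaranteed* if $P_F(\psi(F)\notin C_n)\le\alpha$ for all $n$, all $F\in\mathcal D$ and all monotone $\psi$. It is *equal-tailed* if, for all these, $P_F(\psi(F)<C_n^-)$ and $P_F(\psi(F)>C_n^+)$ are each at most $\alpha/2$.

The next assumption is used only to assess length.

**Assumption 1** The model $\psi$ is monotone, and $F_0\in\mathcal D$ is continuous and strictly increasing with $F_0(0)=0$. There is a continuous function $m>0$ on $[0,1]$, the sensitivity, such that
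$$\Big|\psi(G)-\psi(G')+\int(G-G')\,m(F_0)\,dF_0\Big|\le\omega(\delta)\|G-G'\|$$
whenever $\|G-F_0\|\le\delta$ and $\|G'-F_0\|\le\delta$, where $\omega(\delta)\to0$ as $\delta\to0$.

Let $B$ be a standard Brownian bridge, and set
$$\sigma^2=\operatorname{Var}\int_0^1Bm,\qquad A=\Big(\int_0^1m^{2/3}\Big)^{3/2}.$$
Assumption 1 implies the CLT assumed by He and Lam (2023) at $F_0$, with variance $\sigma^2$.

**Definition 2** The *asymptotic length* of a procedure at $(\psi,F_0)$ is
$$\mathrm{Len}=\lim_{\delta\downarrow0}\ \sup_{\|F-F_0\|\le\delta}\ \limsup_{n\to\infty}\sqrt n\,E_F|C_n|.$$

The model is held fixed here. The local supremum prevents a procedure from gaining by guessing $F_0$.

**Theorem 1** There is a universal constant $\kappa\in[\sqrt\pi/e,\infty)$, defined in (2), with the following property. Suppose that Assumption 1 holds. As $K\to\infty$,
$$\inf_{\text{guaranteed}}\mathrm{Len}=2\sigma z\Big(1+(1+o(1))\frac{\kappa^2A^2}{2\sigma^2\log K}\Big),$$
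$$\inf_{\text{equal-tailed}}\mathrm{Len}=2\sigma z\Big(1+(1+o(1))\frac{\kappa A}{\sigma z\sqrt{\log K}}\Big),$$
where the infima are over $K$-run procedures. In each case, a procedure depending only on $K$ and $\alpha$ attains the expansion at every pair satisfying Assumption 1.

Theorem 1 follows from Theorems 2–4 below. To compare it with batching, recall that the optimal CIs of He and Lam (2023) with $\nu+1$ runs have limiting scaled length
$$2\sigma\,t_{\nu;1-\alpha/2}\,E\sqrt{\chi^2_\nu/\nu}=2\sigma z\Big(1+\frac{z^2}{4\nu}+O(\nu^{-2})\Big).$$
Equating lengths, $K$ runs are worth
$$\nu\sim\frac{z^2\sigma^2}{2\kappa^2A^2}\log K\qquad\text{and}\qquad\nu\sim\frac{z^3\sigma}{4\kappa A}\sqrt{\log K}$$
degrees of freedom in the guaranteed and equal-tailed cases, respectively.

**Example 1** (two runs) Shift the empirical distribution function on $[0,1)$ up and down by $\sqrt{\log(2/\alpha)/(2n)}$, truncate its values to $[0,1]$, and evaluate $\psi$ at both results. This is the construction of Anderson (1969). It is equal-tailed by Massart's inequality (Appendix A.1).

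For the mean at the uniform distribution we have $m=1$, $A=1$ and $\sigma^2=1/12$. At $\alpha=0.05$, this CI has scaled length 2.72, compared with 5.85 for two batches and 1.13 for the normal interval. So at the smallest budget, the guaranteed CI is the shorter one. Theorem 1 shows how sharply this reverses. For large $\nu$, a guaranteed procedure needs more than $e^{2.6\nu}$ runs to match $\nu+1$ batches in this example.

**Example 2** (steady-state waiting time) Consider an M/G/1 queue with known arrival rate $\lambda\in(0,1)$ and service times in $[0,1]$ with moments $\mu_1,\mu_2$. The mean waiting time $\lambda\mu_2/(2(1-\lambda\mu_1))$ is monotone. If $F_0$ has a continuous positive density $f_0$, then Assumption 1 holds with
$$m(F_0(x))=\frac1{f_0(x)}\Big(\frac{\lambda x}{1-\lambda\mu_1}+\frac{\lambda^2\mu_2}{2(1-\lambda\mu_1)^2}\Big).$$

We use the following notation in the proofs. Put $\beta=(\log K)^{-2}$. Let $f^N$ be the linear interpolation of $f$ at $0,1/N,\dots,1$. Let $Q_b(x)=\Phi(x-b)-\Phi(-x-b)$. Since $Q_b(x)=Q_0(x)-b^2x\phi(x)+O(b^4)$, for small $b$ and $t$ the solution of $Q_b(x)=1-\alpha+t$ is
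$$x=z+zb^2/2+O(b^4+|t|).\tag{1}$$

## 3 COVERING THE BROWNIAN BRIDGE FROM ABOVE

Fix a continuous $m>0$. A bounded Borel function $\gamma$ *$\varepsilon$-covers* a path $w$ if $\gamma\ge w$ on $[0,1]$ and $\int(\gamma-w)m\le\varepsilon$. Let $\Gamma(R,\varepsilon)$ be the supremum, over families of at most $e^R$ functions, of the probability that some member $\varepsilon$-covers $B$.

For bounded Borel $f$ on $[0,1]$, put $d(f)=\sup f-\int f$. This is unchanged by adding a constant to $f$. Let $W$ be a standard Brownian motion and $I$ denote mutual information. Define
$$D(r)=\inf\{E\,d(W-\hat W):I(W;\hat W)\le r\},\qquad\kappa=\sup_{r>0}\sqrt r\,D(r),\tag{2}$$
where $\hat W$ ranges over random bounded Borel functions with finitely many possible values. The function $D$ is nonincreasing, and $D(0)\le E\sup W<1$. It is convex because mutual information is convex in the conditional law of $\hat W$ given $W$.

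**Theorem 2** We have $\sqrt\pi/e\le\kappa<\infty$. For each positive $a\ne\kappa A$ there is $c>0$ such that, for all large $R$,
$$\Gamma(R,a/\sqrt R)\le e^{-cR}\ \text{ if }a<\kappa A,\qquad\Gamma(R,a/\sqrt R)\ge1-e^{-cR}\ \text{ if }a>\kappa A.$$

*Proof.* The lower bound on $\kappa$ is derived in Appendix B.1.

Write $B(u)=W(u)-uW(1)$. Rounding $W(1)$ to a grid of mesh $1/R$ in $[-R,R]$ converts a covering family for either process into one for the other. This multiplies the size by $O(R^2)$, adds $O(1/R)$ to $\varepsilon$ and loses probability at most $2e^{-R^2/2}$. It therefore suffices to treat $W$. Below, $C$ denotes constants depending only on $m$.

*Step 1: blocks.* Choose $0=u_0<\dots<u_k=1$ so that each block $[u_{i-1},u_i]$ carries the same integral of $m^{2/3}$. Its length $\Delta_i$ is at most $C/k$. By uniform continuity and positivity of $m$,
$$\Delta_i^{3/2}m(u)=(1+o(1))Ak^{-3/2}\tag{3}$$
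as $k\to\infty$, uniformly in $i$ and in $u$ in block $i$. The processes
$$W_i(t)=\Delta_i^{-1/2}\big(W(u_{i-1}+t\Delta_i)-W(u_{i-1})\big),\qquad0\le t\le1,$$
are independent Brownian motions.

Given a finite set of words $(w_1,\dots,w_k)$ whose letters are bounded Borel functions, let
$$S=\min_{\text{words}}\frac1k\sum_{i=1}^kd(W_i-w_i).$$
For absolutely continuous $h$ we have $|d(f+h)-d(f)|\le\sup h-\inf h\le(\int h'^2)^{1/2}$. Hence Theorem 5 in Appendix A.2 gives
$$P(|S-ES|\ge t)\le2e^{-kt^2/2}.\tag{4}$$
The same inequality holds for $k^{-1}\sum_i\|W_i\|$, whose mean is less than 2.

*Step 2: no family covers too closely.* Fix $r>0$ and let $k=\lceil R/r\rceil$. Turn each $\gamma$ in a family of size at most $e^R$ into the word with letters $w_i(t)=\Delta_i^{-1/2}\gamma(u_{i-1}+t\Delta_i)$. If $\gamma\ge W$, the integral of $\gamma-W$ over block $i$ is at least $\Delta_i^{3/2}d(W_i-w_i)$. By (3),
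$$\int(\gamma-W)m\ge(1-o(1))AS/\sqrt k.$$

Let $(\hat W_1,\dots,\hat W_k)$ be the minimizing word. Its entropy is at most $R$ and the $W_i$ are independent, so $\sum_iI(W_i;\hat W_i)\le R\le kr$. Convexity gives $ES\ge D(r)$. By (4), the probability of an $(a/\sqrt R)$-cover is exponentially small in $R$ whenever $a<A\sqrt r\,D(r)$.

*Step 3: a family that covers.* Fix $r\ge1$. By Theorem 6 in Appendix A.3, for large $k$ there is a set of at most $e^{k(r+1)}$ words with $ES\le D(r)+2/r$. Normalize every letter to have integral zero. Outside an event of probability exponentially small in $k$,
$$S\le D(r)+3/r\le4,\qquad\sum_i\|W_i\|\le2k.\tag{5}$$

Assume (5), and let $(w_i)$ be the minimizing word. Define the integers
$$s_i=\Big\lceil r\sqrt k\,\big(W(u_{i-1})+\sqrt{\Delta_i}\,\sup(W_i-w_i)\big)\Big\rceil.$$
Assigning each shared endpoint to one block, set $\gamma(u_{i-1}+t\Delta_i)=\sqrt{\Delta_i}\,w_i(t)+s_i/(r\sqrt k)$. Then $\gamma\ge W$, and by (3) and (5),
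$$\int(\gamma-W)m\le\big(AD(r)+C/r\big)/\sqrt k$$
for large $k$.

It remains to count the possible $\gamma$. We have $|\sup(W_i-w_i)|\le d(W_i-w_i)+\|W_i\|$ and $|W(u_i)-W(u_{i-1})|\le\sqrt{\Delta_i}\|W_i\|$. With $s_0=0$, (5) therefore gives $\sum_i|s_i-s_{i-1}|\le Crk$. There are at most $2^k\binom{\lfloor Crk\rfloor+k}{k}$ such integer sequences. After enlarging $C$, there are at most $\exp\{k(r+\log(Cr))\}$ possible functions $\gamma$.

Take $k=\lfloor R/(r+\log(Cr))\rfloor$. The probability that there is no $(a/\sqrt R)$-cover is then exponentially small in $R$ whenever
$$a>a_r:=\sqrt{r+\log(Cr)}\,\big(AD(r)+C/r\big).$$

Steps 2 and 3 together force $A\sqrt r\,D(r)\le a_1$ for all $r>0$, so $\kappa<\infty$. It follows that $\limsup_{r\to\infty}a_r\le\kappa A$, which completes the proof. □

## 4 A LOWER BOUND AMONG ALL PROCEDURES

**Theorem 3** Suppose that Assumption 1 holds. Let $0<a<\kappa A$ and $b=a/(\sigma\sqrt{\log K})$. For large $K$, every guaranteed $K$-run procedure has $\mathrm{Len}\ge2\sigma(z+zb^2/2)-O(\beta)$, and every equal-tailed one has $\mathrm{Len}\ge2\sigma(z+b)-O(\beta)$. The threshold on $K$ and the implied constants do not depend on the procedure.

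*Proof.* Fix $a'\in(a,\kappa A)$, and put $\varepsilon=a/\sqrt{\log K}$ and $\varepsilon'=a'/\sqrt{\log K}$. By Theorem 2 we may fix $K$ so large that $\Gamma(\log K,\varepsilon')\le\beta$. Throughout, $G_j$ and $C_n$ refer to the procedure applied to $\psi$.

*Step 1: the CI must also cover nearby values.* Fix $n$ and $F$. Put $\tau=\varepsilon/\sqrt n$ and $v=\psi(F)+\tau+1/n$. Let $E^+$ be the event that $G_j\le F$ and $\psi(G_j)<v$ for some $j$. For $\Lambda>0$, define
$$\psi_\Lambda(G)=\max\Big\{\psi(G),\ \min\{\psi(G)+\tau,v\}-\Big(\Lambda\int_0^1(G-F)_+dx-1\Big)_+\Big\}.$$
This model is monotone, and $\psi_\Lambda(F)=\psi(F)+\tau$.

If $\psi(G)\ge v$, then $\psi_\Lambda(G)=\psi(G)$. If $G\le F$ fails, the integral is positive by right continuity, so the same equality holds for large $\Lambda$. Outside $E^+$, the procedure therefore behaves identically on $\psi$ and $\psi_\Lambda$ for all large $\Lambda$. Applying the guarantee to $\psi_\Lambda$ and letting $\Lambda\to\infty$ gives the upper-sign case of
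$$P_F(\psi(F)\pm\tau\notin C_n)\le\alpha+P_F(E^\pm).\tag{6}$$
The lower-sign case is its mirror image. There $E^-$ is the event that $G_j\ge F$ and $\psi(G_j)>\psi(F)-\tau-1/n$ for some $j$. For an equal-tailed procedure, the same argument gives
$$P_F(\psi(F)+\tau>C_n^+)\le\tfrac\alpha2+P_F(E^+),\qquad P_F(\psi(F)-\tau<C_n^-)\le\tfrac\alpha2+P_F(E^-).\tag{7}$$

*Step 2: a prior on $F$.* Put $\zeta=(\varepsilon'-\varepsilon)/(4\int m)$. Choose $N$ and $T$ so large that
$$P(\|B-B^N\|>\zeta)+P(\|B\|>T)\le\beta$$
and the law of $\sigma^{-1}\int B^Nm$ is within $\beta$ of $N(0,1)$ in total variation.

For a probability vector $p$ of length $N$, let $H_p$ be the piecewise linear distribution function with mass $p_i$ on $[(i-1)/N,i/N]$. Draw $p$ from the Dirichlet$(M,\dots,M)$ law and set $F=H_p\circ F_0$. Let $\hat p$ be the cell frequencies of the $F_0(X_i)$, and put
$$\hat F=H_{\hat p}\circ F_0,\qquad\Theta=\sqrt n(H_{\hat p}-H_p).$$
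From now on, $P$ and $E$ include the prior. The terms $o(1)$ and $o_P(1)$ refer to $n\to\infty$ followed by $M\to\infty$.

By the Bernstein–von Mises theorem (Appendix A.1), the posterior law of $\Theta$ approaches a Gaussian law in total variation. As $M\to\infty$, $p$ tends to the uniform vector, and this Gaussian law tends to that of $B^N$. Hence:

(∗) The law of (data, seed, $\Theta$) is within $o(1)$ in total variation of the law of (data, seed, $B^N$), where $B$ is independent of the data and seed.

Also $\|F-F_0\|=o_P(1)$, so Assumption 1 gives
$$\sqrt n(\psi(F)-\psi(\hat F))=\int\Theta m+o_P(1).\tag{8}$$

*Step 3: $E^+$ and $E^-$ are unlikely.* Let $\gamma_j$ be $\sqrt n(\hat F-G_j)\circ F_0^{-1}$, truncated to $[-T,T]$. Since $\psi$ is fixed, these $K$ functions are determined by the data and seed, however adaptive the procedure is.

Suppose that $\|\Theta\|\le T$ and that $E^+$ occurs through the index $j$. Then $\gamma_j\ge\Theta$. The function $G'=\max\{G_j,\hat F-T/\sqrt n\}$ lies in $\mathcal D$ and satisfies
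$$\psi(G')\le\psi(G_j)<v,\qquad\sqrt n(F-G')=(\gamma_j-\Theta)\circ F_0,\qquad\|F-G'\|\le2T/\sqrt n.$$
Assumption 1 yields $\int(\gamma_j-\Theta)m\le\varepsilon+o_P(1)$. Thus, outside an event of probability $o(1)$, the function $\gamma_j$ is an $(\varepsilon+\varepsilon')/2$-cover of $\Theta$.

Use (∗) to replace $\Theta$ by $B^N$. If $\gamma_j$ is such a cover of $B^N$ and $\|B-B^N\|\le\zeta$, then $\gamma_j+\zeta$ is an $\varepsilon'$-cover of $B$. Given the data and seed, this happens for some $j$ with probability at most $\Gamma(\log K,\varepsilon')\le\beta$. Therefore $P(E^+)\le2\beta+o(1)$. By symmetry, the same bound holds for $E^-$.

*Step 4: from coverage to length.* Put $\tilde C=\sqrt n(C_n-\psi(\hat F))/\sigma$, and let $x=|\tilde C|/2$. Let $Z$ be standard normal and independent of $\tilde C$. Combining (6), (8), (∗) and Step 3 gives, for each sign,
$$P(Z\pm b\in\tilde C)\ge1-\alpha-3\beta-o(1).$$
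The remainder in (8) is harmless because $\tilde C$ is an interval and $Z$ has a bounded density.

For $b\le1$, the equal mixture of $N(b,1)$ and $N(-b,1)$ is symmetric and unimodal. It therefore gives $\tilde C$ mass at most $Q_b(x)$, and $Q_b$ is concave on $[0,\infty)$. In the guaranteed case, set $q=Q_b$.

In the equal-tailed case, (7) shows that $Z-b$ and $Z+b$ both lie in $\tilde C$ with probability at least $1-\alpha-6\beta-o(1)$. This probability is at most $EQ_0((x-b)_+)$. Set
$$q(t)=\min\{1,\ 1-\alpha+2\phi(z)(t-b-z)\}.$$
Since $1-\alpha>2z\phi(z)$, we have $q(0)\ge0$ for large $K$. Concavity of $Q_0$ then gives $q(t)\ge Q_0((t-b)_+)$ for all $t\ge0$.

In both cases $q:[0,\infty)\to[0,1]$ is continuous, concave and nondecreasing, and $Eq(x)\ge1-\alpha-6\beta-o(1)$. Let $\mathrm{Len}_\delta$ be the supremum in Definition 2, which we may assume finite. Jensen's inequality given $F$, followed by Fatou's lemma applied to $1-q$, gives
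$$\limsup_{n\to\infty}Eq(x)\le q\big(\mathrm{Len}_\delta/(2\sigma)\big)+P(\|F-F_0\|>\delta).$$
Letting $M\to\infty$ and then $\delta\to0$, we obtain $q(\mathrm{Len}/(2\sigma))\ge1-\alpha-6\beta$. Both claims follow, using (1) for the first. □

The idea is that a run rules out a larger value of $\psi(F)$ only if its input distribution stochastically dominates $F$. By Theorem 2, such runs overshoot by at least about $\kappa A/\sqrt{n\log K}$.

For $F$ near $F_0$, the model $\psi_\Lambda$ equals $\psi+\tau$ in a neighborhood of $F$, so it inherits any CLT that $\psi$ has there. The obstacle is that the procedure cannot tell how small this neighborhood is.

## 5 ATTAINING THE BOUND WITH SORTED BATCHES

Put $N=\lfloor\sqrt K\rfloor$, $J=\lfloor K/4\rfloor$ and $\rho=N^{-1/4}$, so that $\rho=o(\beta)$. We take $K$ large enough that
$$N\ge2,\qquad N+2J+4\le K,\qquad8\beta<\alpha,\qquad2Ne^{-2N^{1/4}}<\beta.$$
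We also take $n\ge n(K)$, where the threshold $n(K)$ is specified in the proof and depends only on $K$. For all other $K\ge2$ and $n$, the procedure returns the CI of Example 1.

Write $X_i=F^{-1}(\xi_i)$ with $\xi_i$ i.i.d. uniform. By breaking ties at random, the procedure can be treated as knowing the order of the $\xi_i$. The first $n_0=N\lfloor\rho n/N\rfloor$ observations form a pilot sample, with empirical distribution function $\tilde F$ and uniform order statistics $\xi_{(i)}$. The other $n_1=n-n_0$ observations form the main sample.

Let $\mathcal V$ be the space of continuous functions that are linear on each $[(k-1)/N,k/N]$. Let $e_0,\dots,e_N$ be its basis of hat functions. For $f\in\mathcal V$, define $G[f]\in\mathcal D$ by $G[f](1)=1$ and
$$G[f](x)=\max_{0\le u\le\tilde F(x)}\big(u-f(u)/\sqrt{n_1}\big)\ \text{ truncated to }[0,1],\qquad x<1.$$
For moderate $f$, this sorts the pilot sample into $N$ equal batches, reweights them and adjusts a little mass at the two ends. The map $\Psi(f)=\psi(G[f])$ is nondecreasing in $f$.

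The procedure has four stages.

1. *Estimate the sensitivity.* For $0\le k\le N$, let $\ell_k$ be the least positive multiple of $N^{-2}$ that is at least $\sqrt{n_1}(\Psi(e_k)-\Psi(0))$. Treating $\ell$ as fixed, define
$$L(f)=\sum_k\ell_kf(k/N),\qquad s^2=\operatorname{Var}L(B^N),\qquad Z=L(B^N)/s,$$
$$h(u)=\operatorname{Cov}(B^N(u),Z),\qquad B^\perp=B^N-Zh.$$
Then $h\in\mathcal V$, $0\le h\le1/2$ and $L(h)=s$. Moreover, $B^\perp$ is independent of $Z$.

2. *Choose perturbations.* Call $b\in\{\rho,2\rho,\dots\}\cap(0,1]$ feasible if there are $g_1,\dots,g_J\in\mathcal V$ with $L(g_j)=0$, $\|g_j\|\le1/\rho$ and
$$P(B^\perp+\rho\le g_j+bh\text{ for some }j)\ge1-\beta.\tag{9}$$
Take the least feasible $b$ with a corresponding family, and set $g_0=0$. This choice needs no runs and is fixed in advance for each of the countably many values of $\ell$. If no $b$ is feasible, return the interval between the values of $\psi$ at the point masses at 0 and 1.

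3. *Summarize the main sample.* For $0<k<N$, let $S_k$ count the main-sample $\xi_i$ below $\xi_{(kn_0/N)}$. Draw independent $\eta_k$ uniformly from $(-\frac12,\frac12)$. Define $Y\in\mathcal V$ by $Y(0)=Y(1)=0$ and
$$Y(k/N)=\sqrt{n_1}\Big(\frac kN-\frac{S_k+\eta_k}{n_1}\Big).$$

4. *Return the interval*
$$C_n=\Big[\min_{0\le j\le J}\Psi(Y-g_j-ch),\ \max_{0\le j\le J}\Psi(Y+g_j+ch)\Big].$$
In the first version of the procedure, $c$ solves $Q_b(c)=1-\alpha+4\beta$. In the second, $c=b+\Phi^{-1}(1-\alpha/2+4\beta)$.

The number of runs is at most $(N+2)+2(J+1)\le K$.

**Theorem 4** The first version is guaranteed and the second is equal-tailed. Suppose that Assumption 1 holds, and let $a>\kappa A$ and $\bar b=a/(\sigma\sqrt{\log K})$. For large $K$, their asymptotic lengths are at most $2\sigma(z+z\bar b^2/2)+O(\beta)$ and $2\sigma(z+\bar b)+O(\beta)$, respectively.

*Proof.* In Steps 1 and 2, $F\in\mathcal D$ and the monotone model $\psi$ are arbitrary.

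*Step 1: two distribution-free approximations.* Let $\Pi\in\mathcal V$ be the increasing function with $\Pi(0)=0$, $\Pi(1)=1$ and $\Pi(k/N)=\xi_{(kn_0/N)}$ for $0<k<N$. Put $\theta(u)=\sqrt{n_1}(u-\Pi(u))$. With $\xi_{(0)}=0$ and $\xi_{(n_0+1)}=1$, let $E_1$ be the event that $\xi_{(i)}$ and $\xi_{(i+1)}$ are both within $\rho/\sqrt{n_1}$ of $\Pi(i/n_0)$ for all $0\le i\le n_0$.

If $\tilde F(x)=i/n_0$, then $\xi_{(i)}\le F(x)\le\xi_{(i+1)}$. On $E_1$ we therefore have $G[\theta+\rho]\le F\le G[\theta-\rho]$, and so
$$\Psi(\theta-\rho)\le\psi(F)\le\Psi(\theta+\rho).\tag{10}$$
The uniform quantile process converges to a Brownian bridge, and $n_0/n_1\to\rho/(1-\rho)>\rho$. Hence
$$\limsup_{n\to\infty}P(E_1^c)\le P(\|B-B^N\|\ge\rho^{3/2})\le2Ne^{-2N\rho^3}<\beta.$$

Given the pilot, the $S_k$ are cumulative multinomial counts whose cell probabilities tend to $1/N$ in probability. By the local limit theorem (Appendix A.1), the law of (pilot uniforms, $Y$) approaches that of (pilot uniforms, $\theta+B^N$) in total variation, where $B$ is independent of the pilot.

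Neither approximation involves $F$ or $\psi$. Choose $n(K)$ so that, for all $n\ge n(K)$, we have $n_0\ge N$, and both $P(E_1^c)$ and this total variation distance are at most $\beta$.

*Step 2: coverage.* The CI is a function of the pilot and $Y$. At a cost of $\beta$, we may thus take $Y=\theta+B^\perp+Zh$. At a further cost of $\beta$, assume $E_1$. Condition on the pilot. If no $b$ is feasible, the CI contains $\psi(F)$. Otherwise, at a cost of $2\beta$, assume that the event in (9) holds for both $B^\perp$ and $-B^\perp$.

Condition also on $B^\perp$, which leaves $Z$ standard normal. Define
$$\Psi^+(t)=\max_j\Psi(\theta+B^\perp+g_j+th),\qquad\Psi^-(t)=\min_j\Psi(\theta+B^\perp-g_j+th).$$
Then $C_n=[\Psi^-(Z-c),\Psi^+(Z+c)]$. Both functions are nondecreasing because $h\ge0$, and $\Psi^-\le\Psi^+$ because $g_0=0$. By (9) and (10),
$$\Psi^-(-b)\le\psi(F)\le\Psi^+(b).$$

Let $t^*=\inf\{t\ge-b:\Psi^+(t)\ge\psi(F)\}$. This number lies in $[-b,b]$ and does not depend on $Z$. For $t>t^*$ we have $\Psi^+(t)\ge\psi(F)$. For $t<t^*$ we have $\Psi^-(t)\le\psi(F)$, since either $t<-b$ or $\Psi^+(t)<\psi(F)$.

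Thus $\psi(F)>C_n^+$ requires $Z\le t^*-c$, and $\psi(F)<C_n^-$ requires $Z\ge t^*+c$. In the first version, these events have total probability at most $1-Q_b(c)=\alpha-4\beta$. In the second, each has probability at most $\alpha/2-4\beta$. Adding the accumulated cost of $4\beta$ proves both coverage claims.

*Step 3: length.* Now impose Assumption 1 and let $\|F-F_0\|\le\delta$. Define
$$E_2=\{\|\tilde F-F_0\|\le2\delta,\ \|Y\|\le\delta\sqrt{n_1}\}.$$
By Massart's inequality, $P(E_2^c)$ is exponentially small in $n$. Since $\psi$ is bounded, $E_2^c$ contributes nothing to the asymptotic length.

Fix $K$, and take $\delta$ small and then $n$ large. On $E_2$, Lemma 1 in Appendix B.2 gives $|\ell_k-\int e_km|\le2N^{-2}$. Hence
$$\Big|L(f)-\int fm\Big|\le4\|f\|/N\qquad\text{for all }f\in\mathcal V.\tag{11}$$
By Lemma 2 in Appendix B.3, for large $K$ this implies that $s=\sigma+O(\rho)$ and that some $b\le\bar b$ is feasible. Applying Lemma 1 again, and then (11), we get
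$$\sqrt{n_1}\,|C_n|\le\max_{i,j}\int(g_i+g_j+2ch)m+N^{-2}\le2c\sigma+O(\rho).$$
Finally, $n/n_1=1+O(\rho)$. In the first version $c\le z+z\bar b^2/2+O(\beta)$ by (1), and in the second $c\le z+\bar b+O(\beta)$. □

Letting $a\to\kappa A$ in Theorems 3 and 4 proves Theorem 1, because $\beta=o(1/\log K)$.

Step 2 explains the two rates. The same number $t^*$ governs both ends of the CI, so a model that raises one error probability lowers the other. The net effect has order $b^2$, while the effect on a single tail has order $b$.

## 6 CONCLUSION AND DISCUSSION

We determined the large-budget cost of replacing the asymptotic coverage of batching by a guarantee over all monotone models of a bounded scalar input. Under Assumption 1, the relative excess length changes from order $1/K$ to order $1/\log K$, or to order $1/\sqrt{\log K}$ with equal tails. The lower bound allows procedures designed for the model at hand, and the matching procedure needs no such knowledge.

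The results have limits. The constant $\kappa$ is characterized and bounded below, but not evaluated. The optimal procedure is a theoretical construction, since its perturbations come from an existence theorem and $n(K)$ is not explicit. Quantiles are covered by the guarantee but not by the length formula, because their sensitivity is a point mass. The optimum at a fixed small budget, and the cases of several inputs or dependent data, are not addressed.

## A REVIEW OF SOME USEFUL RESULTS

### A.1 Empirical Distributions and Multinomial Counts

Let $F_n$ be the empirical distribution function. Massart (1990) shows that $P(\sup(F_n-F)>t)$ and $P(\sup(F-F_n)>t)$ are each at most $e^{-2nt^2}$, provided that this number is at most $1/2$.

Let $\hat p$ be the frequencies in $n$ multinomial trials, and put $\Sigma_p=\operatorname{diag}(p)-pp^\top$. Suppose that the true vector $p_0$ has positive entries. Under a fixed Dirichlet prior, the posterior law of $\sqrt n(p-\hat p)$ converges to $N(0,\Sigma_{p_0})$ in total variation, in probability (van der Vaart 1998, Section 10.2).

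Now let the cell probabilities converge to a vector with positive entries. Add independent uniform$(-\frac12,\frac12)$ variables to all cumulative counts except the total, center them and divide by $\sqrt n$. By Stirling's formula, their joint density converges pointwise to that of the Gaussian limit. By Scheffé's lemma, the convergence holds in total variation.

### A.2 Gaussian Concentration

**Theorem 5** (see Ledoux 2001) Let $S$ be a continuous functional of $k$ independent Brownian paths on $[0,1]$. Suppose that $|S(w+h)-S(w)|\le\lambda(\sum_i\int h_i'^2)^{1/2}$ for all absolutely continuous $h$ starting at zero. Then $P(|S-ES|\ge t)\le2e^{-t^2/(2\lambda^2)}$.

### A.3 Shannon's Source Coding Theorem

**Theorem 6** (see Gallager 1968, Section 9.6) Let $\hat W$ take finitely many values. Let $\varrho\ge0$ be a measurable distortion with $E\varrho(W,w)<\infty$ for each such value $w$, and let $W_1,W_2,\dots$ be independent copies of $W$. If $r>I(W;\hat W)$ and $\eta>0$, then for all large $k$ there is a set of at most $e^{kr}$ words with
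$$E\min_{\text{words}}\frac1k\sum_{i=1}^k\varrho(W_i,w_i)\le E\varrho(W,\hat W)+\eta.$$

## B MATH DETAILS

### B.1 The Lower Bound on $\kappa$

Let $I(W;\hat W)\le r$ with $r\ge1$. Put $f=W-\hat W$ and $k=\lceil2r\rceil$. Averaging over translations shows that some grid $u_1,\dots,u_k$ of mesh $1/k$ satisfies
$$E\sum_i\big(\max_jf(u_j)-f(u_i)\big)\le k\,E\,d(f).$$

For $\lambda>0$, the function $\exp\{-\lambda\sum_i(\max_jx_j-x_i)\}$ depends only on the $k-1$ successive differences of $x$. Splitting by the location of the maximum shows that its integral over these differences is $k\lambda^{1-k}$. By Gibbs' inequality, the increments of $f$ on the grid have joint differential entropy at most $\lambda k\,E\,d(f)+\log(k\lambda^{1-k})$.

This also bounds the entropy of the increments of $W$ given $\hat W$. Therefore
$$r\ge\frac{k-1}2\log\frac{2\pi e}k+(k-1)\log\lambda-\log k-\lambda k\,E\,d(f).$$
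With $\lambda=e\sqrt{k/(2\pi)}$, the first two terms sum to $3(k-1)/2$. Hence $\lambda D(r)\ge1-o(1)$ as $r\to\infty$, which gives $\kappa\ge\sqrt\pi/e$.

### B.2 Linearizing the Runs

**Lemma 1** Suppose that Assumption 1 holds, and fix $K$ and $T<\infty$. For sufficiently small $\delta$ and then sufficiently large $n$, on $E_2$,
$$\Big|\sqrt{n_1}\big(\Psi(y+f)-\Psi(y+\bar f)\big)-\int(f-\bar f)m\Big|\le N^{-2}$$
for $y\in\{0,Y\}$ and all $f,\bar f\in\mathcal V$ of norm at most $T$.

*Proof.* For large $n$, both $y+f$ and $y+\bar f$ have norm at most $2\delta\sqrt{n_1}$. If $4N\delta<1$, the maxima defining $G[y+f]$ and $G[y+\bar f]$ are attained at $u=\tilde F(x)$. Both distribution functions are within $4\delta$ of $F_0$, and they are within $2T/\sqrt{n_1}$ of each other.

Where $4\delta<F_0(x)<1-4\delta$, the truncation is inactive. There
$$\sqrt{n_1}\big(G[y+\bar f]-G[y+f]\big)(x)=(f-\bar f)(\tilde F(x)),$$
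which is within $8NT\delta$ of $(f-\bar f)(F_0(x))$. The remaining $x$ have $F_0$-measure $8\delta$. By Assumption 1, the total error is at most $2T\omega(4\delta)+O(NT\delta)$, which tends to zero with $\delta$. □

### B.3 Existence of the Perturbations

**Lemma 2** Let $a>\kappa A$. For large $K$, uniformly over all $\ell$ satisfying (11), we have $s=\sigma+O(\rho)$, and some $b\le a/(\sigma\sqrt{\log K})$ is feasible.

*Proof.* By (11), $L(B^N)-\int Bm$ has $L^2$ norm $O(N^{-1/2})$. This proves the first claim.

Fix $a'\in(\kappa A,a)$ and put $\varepsilon=a'/\sqrt{\log J}$. By Theorem 2, for large $K$ there are $\gamma_1,\dots,\gamma_J$, one of which $\varepsilon$-covers $B$ with probability at least $1-\beta/2$.

Call a continuous path regular if its norm is at most $\log K$ and it varies by at most $\rho$ on every interval of length $1/N$. Since $N\rho^2=\sqrt N$, the reflection principle and a union bound show that $B$ is regular with probability at least $1-\beta/2$ for large $K$.

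Replace each $\gamma_j$ by the pointwise supremum of the regular paths that it $\varepsilon$-covers, or by zero if there are none. The new function is Borel, still $\varepsilon$-covers those paths and obeys the same two bounds as they do. Define
$$\bar\gamma_j=\gamma_j^N+\rho,\qquad g_j=\bar\gamma_j-L(\bar\gamma_j)h/s.$$
Then $L(g_j)=0$, and $\|g_j\|=O(\log K)\le1/\rho$ for large $K$.

Suppose that $B$ is regular and $\varepsilon$-covered by $\gamma_j$. Then $B^N+\rho\le\bar\gamma_j$. Interpolation changes each of $B$ and $\gamma_j$ by at most $\rho$, so (11) gives $L(\bar\gamma_j-B^N)\le\varepsilon+O(\rho)$. Since $h\ge0$,
$$B^\perp+\rho\le g_j+\frac{L(\bar\gamma_j-B^N)}s\,h\le g_j+\Big(\frac\varepsilon\sigma+O(\rho)\Big)h.$$
Thus (9) holds for some multiple $b$ of $\rho$ with $b\le\varepsilon/\sigma+O(\rho)$. This proves the second claim, because $\log J\sim\log K$ and $a'<a$. □
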